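# The optimal cost of steering opinions by edge control in large networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nugent, Gomes and Wolfram showed that a population can be brought to a chosen consensus by adjusting the weights of its social network, and asked how little control this requires. We study their optimal control problem over long time horizons, for undirected networks of $N$ individuals with mean degree $d\to\infty$ and no hubs, and for interior targets away from the initial mean. Suppose that neighbouring initial opinions are uniformly within interaction range and that the control speed satisfies $\log d\ll\mathcal S\le d^{1-\delta}$. Then the optimal cost is $N\sqrt{d/\mathcal S}$ up to a factor $O(\sqrt{\log d})$, even under bounded confidence.

For nearly regular unweighted expanders and positive interaction functions we find the exact leading term. We also treat fixed speeds, for well-spread opinions and $d=o(N)$. If the expansion is sufficiently strong, the cost then has order $N\sqrt d+d^2$, with a transition at $d=N^{2/3}$.

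**Steering a large population need not involve rebuilding its network. Under the conditions above it suffices to shield a few individuals from their neighbours and let everyone else listen to them. We construct controls of this kind, which act on far fewer edges than the network contains, and prove lower bounds for every admissible control. On well-mixing networks with fast controls the two bounds agree, including the constant.**

## 1 Introduction

Opinion dynamics of Hegselmann–Krause type [1] can be controlled by forcing opinions directly [2], by adding leaders [3,4], or by changing the influence of each individual [5]. Nugent, Gomes and Wolfram [6] instead attach a control to every edge of the social network. They prove that sufficiently fast controls can reach any interior target, using a strategy that removes essentially the whole initial network. They also compute optimal controls numerically, observe that these act on many edges, and leave open how much control is really needed. This approach is reviewed in [7], and a related optimal control problem for graphons is considered in [8]. We are not aware of an earlier estimate of how the optimal cost in [6] grows with the network.

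The closest quantitative results concern other settings. Como and Fagnani [9] bound the effect of a static, localised perturbation on the limit of a linear averaging process. Ghaderi and Srikant [10] estimate convergence times in the presence of stubborn agents, and Kurz [4] relates convergence time to the number of strategic agents. In the problem of [6] no such agents are supplied. They must be created from the population, at a finite speed and at a price.

We show that, for nearly regular unweighted expanders, positive interaction functions and the fast controls described above, the optimal cost is

$$
(2+o(1))\,N\sqrt{\alpha\beta J\,\Gamma\, d/\mathcal S},\qquad\text{where }\ \Gamma\ge1,\quad \Gamma-1-\log\Gamma=\frac{d}{2N}\log\frac d{\mathcal S}.
$$

Here $\alpha,\beta$ are the weights in the cost functional and $J$ is an explicit one-dimensional integral. The factor $\Gamma$ accounts for the price of shielding leaders. It tends to $1$ on sparse networks and grows logarithmically on the complete network. Our constructions borrow two ideas from [6]: moving individuals along a chain of opinions, and fixing the final consensus by the intermediate value theorem.

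Section 2 gives the model and our assumptions. Section 3.1 proves lower bounds, Section 3.2 constructs sparse controls for general interaction functions, and Section 3.3 establishes the formula above and the transition at fixed speed. Section 4 lists remaining questions. One technical proof is deferred to Appendix A.

## 2 Model Formulation

Let $\Lambda=\{1,\dots,N\}$. Individual $i$ has opinion $x_i\in[-1,1]$ and gives weight $w_{ij}\in[0,1]$ to individual $j$, with $w_{ii}=1$. We call the off-diagonal entries of row $i$ the *ties* of $i$. As in [6, Section 3.3],

$$
\dot x_i=\frac1{k_i}\sum_j w_{ij}\psi_{ij},\qquad 
\dot w_{ij}=\mathcal S u_{ij}^2\Big(\frac{1+u_{ij}}2-w_{ij}\Big)\quad(i\ne j),\tag{1}
$$

where $k_i=\sum_jw_{ij}$, $\psi_{ij}=\psi(x_j-x_i)$ and $\psi(r)=r\phi(|r|)$. The controls $u_{ij}(t)\in[-1,1]$ are measurable, and $u_{ii}=0$. Given a target $x^*$, we write $\mathcal C^*$ for the infimum of

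$$
\mathcal C(u)=\int_0^T\Big(\alpha\sum_{i,j}u_{ij}^2+\beta\sum_i(x_i-x^*)^2\Big)dt .
$$

We call the second term the *tracking cost*.

The interaction function $\phi:[0,2]\to[0,1]$ is Lipschitz with $\phi(0)>0$. Its first root is $r^*$, with $r^*=2$ if there is none. By (1), the smallest opinion $x_m(t)$ never decreases and the largest opinion $x^M(t)$ never increases. Set $D=x^M-x_m$ and

$$
a_{ij}=w_{ij}(0),\qquad d_i=k_i(0),\qquad d=\frac1N\sum_i d_i,\qquad \rho=\frac d{\mathcal S},
$$

$$
\bar x=\frac1{Nd}\sum_i d_ix_i,\qquad V=\frac1{Nd}\sum_i d_i(x_i-\bar x)^2 .
$$

Let $\Delta\ge d$ be the largest number of non-zero entries in a row of $a$.

We consider sequences of problems with $N\to\infty$, keeping $\phi$ and $\alpha,\beta>0$ fixed. Positive constants $c,C$ may change from line to line, and depend only on these data and the constants in the assumptions. Further dependence is shown by a subscript. All estimates are for $N$ sufficiently large.

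**Assumption 1.** There are constants $\delta\in(0,1)$ and $r_0<r^*$ such that

a) consecutive initial opinions differ by at most $r_0$;

b) $\bar x(0)+\delta\le x^*\le x^M(0)-\delta$;

c) $a$ is symmetric, $\Delta\le d/\delta$ and $d\to\infty$;

d) $d\le T\le\infty$.

Part a) is a uniform version of the chain condition in [6]. Targets below the mean are covered by reflection.

**Assumption 2.** One of the following holds.

- *Fast regime:* $\mathcal S/\log d\to\infty$ and $\mathcal S\le d^{1-\delta}$.
- *Fixed regime:* $\mathcal S>0$ is constant and $d=o(N)$. For each $h>0$ and large $N$, every subinterval of $[x_m(0),x^M(0)]$ of length $h$ contains at least $c_hN$ initial opinions.

The sharpest results also require mixing. Let $\sigma$ be the second largest modulus, counted with multiplicity, of an eigenvalue of $A=(a_{ij}/d_i)$.

**Assumption 3.** We have $\phi\ge\phi_0$ on $[0,D(0)]$ for a constant $\phi_0>0$. Moreover $a_{ij}\in\{0,1\}$, $\max_i|d_i/d-1|\to0$ and $\sigma\le1-\delta$.

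**Definition 2.1.** The *effort* spent on an edge is $E_{ij}=\mathcal S\int_0^\infty u_{ij}^2\,dt$, where a control on $[0,T]$ is extended by zero. We write $E_i=\sum_jE_{ij}$, $E=\sum_iE_i$ and $\lambda=E/(Nd)$.

Thus the first term of $\mathcal C(u)$ is $\alpha N\rho\lambda$. To *strengthen* an edge with effort $s$ means to set $u_{ij}=1$ for a time $s/\mathcal S$, which multiplies $1-w_{ij}$ by $e^{-s}$. To *weaken* it we use $u_{ij}=-1$, which multiplies $w_{ij}$ by $e^{-s}$. For any control, (1) gives

$$
\int_0^\infty|\dot w_{ij}|\,dt\le E_{ij},\qquad w_{ij}\ge a_{ij}e^{-E_{ij}},\qquad 1-w_{ij}\ge(1-a_{ij})e^{-E_{ij}}.\tag{2}
$$

**Lemma 2.1.** *Let Assumption 1 hold and put $b_{ij}=d_iw_{ij}/k_i-a_{ij}$. Then*

$$
d_i\dot x_i=\sum_j(a_{ij}+b_{ij})\psi_{ij},\qquad\sum_j|b_{ij}|\le2\min(E_i,d_i),\qquad|\dot{\bar x}|\le4\lambda.\tag{3}
$$

*If Assumption 3 also holds then, with $f_i=|x_i-\bar x|$,*

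$$
V(t)\le e^{-ct}+C\lambda,\tag{4}
$$

$$
\dot f_i\le-\phi_0f_i+C\sum_j\frac{w_{ij}}{k_i}f_j+4\lambda\quad\text{almost everywhere.}\tag{5}
$$

*Proof.* We have $\sum_j|b_{ij}|\le|d_i-k_i|+\sum_j|w_{ij}-a_{ij}|\le2E_i$, and the bound $2d_i$ is immediate. Symmetry gives $\sum_{i,j}a_{ij}\psi_{ij}=0$, so (3) follows from $|\psi|\le2$.

Using symmetry again, and then the spectral gap,

$$
\dot V\le-\frac{\phi_0}{Nd}\sum_{i,j}a_{ij}(x_i-x_j)^2+16\lambda\le-2\phi_0(1-\sigma)V+16\lambda .
$$

As $V(0)\le1$, this proves (4). Finally, (5) follows from (3) and $|\psi_{ij}-\psi(\bar x-x_i)|\le Cf_j$. ∎

## 3 Model Analysis

The largest upward pull that can be exerted on an opinion $y$ is

$$
g(y)=\max\{\psi(r):0\le r\le x^M(0)-y\}.
$$

This function is non-increasing and uniformly Lipschitz, and it is bounded below for $y\le x^*+\delta/2$. Define

$$
J=\int_{\bar x(0)}^{x^*}\frac{(x^*-y)^2}{g(y)}\,dy,\qquad \kappa=\frac d{2N}\log\rho,
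$$

and let $\Gamma\ge1$ solve $\Gamma-1-\log\Gamma=\kappa$. Then $1+\kappa\le\Gamma\le2(1+\kappa)$. Under Assumptions 1 and 2 we have $\mathcal S\ge c$ and

$$
J\asymp1,\qquad\log\rho\asymp\log d,\qquad N\Gamma\asymp N+d\log d,\qquad\Gamma=O(\log\rho).\tag{6}
$$

### 3.1 Lower bounds

A cheap control can move the mean only slowly.

**Proposition 3.1.** *Under Assumptions 1 and 2, $\mathcal C^*\ge cN\sqrt\rho$.*

*Proof.* Jensen's inequality and (3) give

$$
\sum_i(x_i-x^*)^2\ge\frac{Nd}{\Delta}(\bar x-x^*)^2\ge\delta N(\delta-4\lambda t)_+^2 .
$$

Hence $\mathcal C(u)\ge N\big(\alpha\rho\lambda+c\min(T,1/\lambda)\big)\ge cN\sqrt\rho$. ∎

There is a second obstruction: the target can be lost before anyone has been shielded.

**Proposition 3.2.** *Under Assumptions 1 and 3 there are constants $c_*,t_*>0$ such that, for any $\mathcal S>0$, every control with*

$$
E\le c_*e^{-\mathcal St_*}d^2-\sigma^2Nd
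$$

*has $x^M(t)\le x^*-\delta/2$ for all $t\ge t_*$.*

*Proof.* The hypothesis says that $q:=(\sigma^2+\lambda)Ne^{\mathcal St_*}/d\le c_*$. We take $c_*\le1$, so that $\lambda\le q\le1$, and apply (5) twice.

Let $\bar f\le\sqrt V$ be the degree-weighted mean of $f$. Then

$$
\sum_j\frac{w_{ij}}{k_i}f_j\le\sqrt V+v_i,\qquad v_i=|(Af)_i-\bar f|+\frac2{d_i}\sum_j|b_{ij}|.
$$

By (3) and the definition of $\sigma$, we have $\|v\|_2^2\le CN(\sigma^2+\lambda)$. Integrating (5), and using (4) and Minkowski's inequality, gives

$$
f_i(t)\le C(e^{-ct}+\sqrt\lambda)+R_i(t),\qquad\|R(t)\|_2^2\le CN(\sigma^2+\lambda).
$$

Now $k_i(t)\ge d_ie^{-\mathcal St}$. For $t\le t_*$, Cauchy–Schwarz therefore gives $\sum_jw_{ij}R_j/k_i\le\|R\|_2/\sqrt{k_i}\le C\sqrt q$. A second integration of (5) yields

$$
x^M(t_*)\le\bar x(0)+4\lambda t_*+Ce^{-ct_*}+C\sqrt q,
$$

with constants independent of $t_*$. Choose $t_*$ large and then $c_*$ small. ∎

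The next result sharpens the bound on $\dot{\bar x}$ in (3). We will see that its constant is optimal.

**Proposition 3.3.** *Let Assumptions 1–3 hold, and consider controls with $\lambda\le\rho^{-1/2+o(1)}$. Suppose that $z\in[\bar x(0),x^*]$, that $(\log\rho)^2\le s\le t$, and that $\bar x\ge z$ on $[s,t]$. Then, uniformly in $z,s,t$,*

$$
\bar x(t)-\bar x(s)\le(1+o(1))\frac\lambda\Gamma\,g(z)\,(t-s)+o(1).\tag{7}
$$

*Proof.* By passing to subsequences it suffices to treat two cases.

**Case 1:** $\kappa\to0$, so that $\Gamma\to1$.

Let $\Phi=\sum_ik_i(x_i-z)_+$ and $U=\{i:x_i>z\}$. Individuals outside $U$ pull those in $U$ downwards, and $\sum_{i,j\in U}a_{ij}\psi_{ij}=0$. Also $|\psi_{ij}|\le g(z)$ for $i,j\in U$. Thus, almost everywhere,

$$
\dot\Phi\le2\sum_i|\dot k_i|+\sum_{i,j\in U}(w_{ij}-a_{ij})\psi_{ij}\le2\sum_i|\dot k_i|+Eg(z).
$$

It follows that $\Phi(t)-\Phi(s)\le2E+Eg(z)(t-s)$. Since $\Phi/(Nd)=(\bar x-z)_++O(\lambda+\sqrt V)$, we obtain (7) from (4).

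**Case 2:** $\kappa$ is bounded below, so that $N/d=O(\log\rho)$.

Fix $\varepsilon\in(0,1/2)$ and let

$$
L=\big\{i:E_i\ge\tfrac12(1-\varepsilon)d_i\log\rho\big\},\qquad\text{so that }|L|\le C\lambda N.
$$

We first show that only members of $L$ can stay away from the mean. For $i\notin L$, (2) and Jensen's inequality give

$$
k_i\ge d_ie^{-E_i/d_i}\ge d_i\rho^{-(1-\varepsilon)/2}.\tag{8}
$$

After time $\frac12(\log\rho)^2$ we have $V\le\rho^{-1/2+o(1)}$, and hence

$$
\sum_j\frac{w_{ij}}{k_i}f_j\le\Big(\frac{CNV}{k_i}\Big)^{1/2}\le\rho^{-\varepsilon/4+o(1)} .
$$

By (5), $f_i\le\rho^{-\varepsilon/5}$ for every $i\notin L$ after time $(\log\rho)^2$.

Let $Y=(Nd)^{-1}\sum_{i\notin L}d_ix_i$, so that $Y=\bar x+o(1)$. By symmetry,

$$
Nd\,\dot Y=\sum_{i,j\notin L}b_{ij}\psi_{ij}+\sum_{i\notin L,\,j\in L}\frac{d_i}{k_i}w_{ij}\psi_{ij}.
$$

On $[s,t]$ the first sum is at most $4E\rho^{-\varepsilon/5}=o(E/\Gamma)$.

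In the second sum, at most $C\lambda N/\varepsilon$ rows have $k_i<(1-\varepsilon)d_i$. By (8) they contribute at most

$$
C\varepsilon^{-1}\lambda N\,|L|\,\rho^{(1-\varepsilon)/2}\le E\rho^{-\varepsilon/2+o(1)}=o(E/\Gamma).
$$

In the remaining rows we use $\psi_{ij}\le g(x_i)\le g(z)+o(1)$. Therefore

$$
Nd\,\dot Y\le\frac{g(z)+o(1)}{1-\varepsilon}\sum_{i\notin L,\,j\in L}w_{ij}+o(E/\Gamma).\tag{9}
$$

It remains to bound the weight given to $L$. The maximum of $\Gamma(1-e^{-r})-r$ over $r\ge0$ is $\Gamma-1-\log\Gamma=\kappa$. Using (2) when $a_{ij}=0$, and $w_{ij}\le1$ when $a_{ij}=1$, we find

$$
\Gamma w_{ij}\le E_{ij}+\kappa+(1+\log\Gamma)a_{ij}.
$$

For $j\in L$ we have

$$
\kappa N+(1+\log\Gamma)d_j=(1+o(1))\tfrac12d_j\log\rho\le\frac{1+o(1)}{1-\varepsilon}E_j .
$$

Consequently

$$
\Gamma\sum_{i\notin L,\,j\in L}w_{ij}\le\sum_{i\notin L}E_i+\frac{1+o(1)}{1-\varepsilon}\sum_{j\in L}E_j\le\frac{1+o(1)}{1-\varepsilon}E .
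$$

Substitute this into (9), integrate, and let $\varepsilon\to0$. ∎

### 3.2 Sparse controllability

Throughout this subsection we use only Assumptions 1 and 2. Put $r_1=(r_0+r^*)/2$, so that $\phi\ge c$ on $[0,r_1]$.

**Definition 3.1.** Individual $i$ is *detached* if $k_i-1\le d^{-2}$.

A detached individual whose ties are left alone moves by at most $2/d$ before time $d$. The next lemma provides *pilots*, which are detached individuals that can be positioned at will.

**Lemma 3.1.** *Fix a small $h>0$. There is a preparatory control, lasting a time $O_h(\log d)$, that acts on $O_h(d)$ ties of each member of a set $G$ and leaves every degree at most $\Delta+1$. It has the following properties.*

a) *In the fast regime $|G|=O_h(1)$ and the effort is $O_h(d\log d)$. In the fixed regime $|G|=O_h(d)$ and the effort is $O_h(d^2)$.*

b) *Afterwards, up to time $d$ and while the ties of $G$ are left alone, any individuals outside $G$ can be used simultaneously as pilots by acting only on their own ties. Creating a pilot takes effort at most $Cd\log d$ and time $O(\log d)$. It can then be moved $O_h(1)$ times. Each move takes time and effort $O_h(\log d)$, and leaves it detached within $h/2$ of any prescribed $z\in[x_m(0),x^M(0)]$.*

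*Proof.* Take $h\le r_1-r_0$ and apply Lemma A.1 with $\eta=h/20$. This gives a), together with detached *landmarks* in $G$ such that each initial opinion stays within $2\eta$ of a fixed landmark up to time $d$.

To create a pilot $i$, weaken each of its non-zero ties with effort $\log(\Delta d^3)$. Then $k_i-1\le d^{-3}$.

Suppose its opinion is $y<z-10\eta$; downward moves are symmetric. By Assumption 1a) some initial opinion lies in $[y+10\eta,y+10\eta+r_0]$. Let $j$ be the corresponding landmark. Strengthen $(i,j)$ with a small constant effort $\zeta$, wait until $x_i=y+4\eta$, and then weaken this edge with effort $3\log d$.

Since $|\dot x_i|\le2(k_i-1)$, the displacement during each of the two switches is at most $2\zeta/\mathcal S+o(1)$. We choose $\zeta$ so that this is below $\eta$. During the wait $4\eta\le x_j-x_i\le r_1$, so $\dot x_i\ge c_h$.

The pilot has thus advanced by between $3\eta$ and $5\eta$, and $O_h(1)$ repetitions complete the move. Each repetition leaves at most $d^{-3}$ of extra weight, so the pilot ends every move detached. ∎

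The following lemma produces consensus exactly at the target.

**Lemma 3.2.** *Suppose that at time $t_1$ all degrees are at most $2\Delta$ and $\phi\ge c$ on $[0,D(t_1)]$. Let $P^-$ and $P^+$ each consist of $p$ detached individuals, $1\le p\le d$, lying within $h$ of $x^*-2h$ and $x^*+2h$ respectively, where $h>0$ is fixed. Then consensus at $x^*$ can be reached by strengthening ties to $P=P^-\cup P^+$, with total effort at most $Np$. The members of $P$ stay within $4h$ of $x^*$, and*

$$
D(t)\le Ce^{-cp(t-t_1)/d}\qquad(t\ge t_1).\tag{10}
$$

*Proof.* For $s\in[0,1]$, strengthen everyone's ties to $P^+$ with effort $s$ and everyone's ties to $P^-$ with effort $1-s$. After a time $1/\mathcal S$, all individuals give weight at least $1/3$ to each member of the same one of these two sets.

We use the standard diameter estimate (see [11]). If $i$ and $l$ hold the largest and smallest opinions, then

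$$
\dot x_i-\dot x_l\le-cD\sum_j\min\Big(\frac{w_{ij}}{k_i},\frac{w_{lj}}{k_l}\Big)\le-\frac{cp}dD .
$$

This proves (10) uniformly in $s$. Solutions depend continuously on $s$ at each finite time, so the consensus value $X(s)$ is continuous.

Members of $P$ give total weight at most $d^{-2}$ to its complement. Their range of opinions therefore expands by at most $d^{-2}\int_{t_1}^\infty D\,dt=O(1/d)$ on each side. When $s=0$ the same holds for $P^-$ alone, so $X(0)<x^*$. Likewise $X(1)>x^*$, and hence $X(s)=x^*$ for some $s$. ∎

**Theorem 3.1.** *Under Assumptions 1 and 2,*

$$
cN\sqrt{d/\mathcal S}\le\mathcal C^*\le
\begin{cases}CN\sqrt{\Gamma d/\mathcal S}&\text{in the fast regime,}\\ C(N\sqrt d+d^2)&\text{in the fixed regime.}\end{cases}
$$

*The upper bounds are achieved by controls that take values in $\{-1,0,1\}$, act on $o(Nd)$ edges, vanish after a finite time and produce consensus at $x^*$.*

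*Proof.* The lower bound is Proposition 3.1. For the upper bound we may take $T=\infty$.

**Step 1: placing pilots.** Fix $h\le\min(\delta,r_1)/10$ small enough for Lemma 3.1, and let $m=\lceil\sqrt{d\mathcal S/\Gamma}\rceil=o(d)$. For each integer $l$ such that $z_l=x^*+(4l-2)h$ lies in $[x_m(0),x^M(0)]$, move a group $P_l$ of $m$ pilots to $z_l$. They remain within $h$ of $z_l$ up to time $d$ unless their ties are changed.

To *release* an individual means to strengthen its ties to all pilots with effort $1$. Release everyone except the pilots. All degrees remain below $2\Delta$.

**Step 2: gathering.** Let $P_l$ be the lowest unreleased group, and suppose that $x_m\ge z_l-6h$, as is true initially. While $x_m<z_l-2h$, anyone holding the minimum opinion has been released and lies between $h$ and $7h$ below each member of $P_l$. Nobody pulls this individual downwards, so $\dot x_m\ge cm/d$.

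After a time $O(d/m)$ we therefore have $x_m\ge z_l-2h=z_{l+1}-6h$. If $l<0$, release $P_l$ and repeat. This ends with $x_m\ge x^*-4h$. The same procedure from above, stopping at $P_1$, gives $x^M\le x^*+4h$. The time elapsed is $O(\log d+d/m)=o(d)$. Now apply Lemma 3.2 to $P_0$ and $P_1$.

**Step 3: the cost.** Apart from the preparation, the effort is $O(m(N+d\log d))=O(mN\Gamma)$. By (10), the tracking cost is $O(N\log d+Nd/m)$. These give a cost of $O(N\sqrt{\Gamma\rho})$.

The preparation is negligible in the fast regime. In the fixed regime it costs $O(d^2)$. In that regime $N\sqrt{\Gamma d}$ is $O(N\sqrt d)$ if $d\log d\le N$, and is $O(d^2)$ otherwise. Finally, the number of controlled edges is $O(mN+|G|d)=o(Nd)$. ∎

In the fast regime the bounds match up to constants whenever $d\log d=O(N)$. For comparison, merely halving every initial tie costs at least $cNd/\mathcal S$.

### 3.3 Optimal control

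Under Assumption 3 the bulk of the population gathers without help. We can then afford to place all the leaders where their pull is strongest.

**Theorem 3.2.** *Let Assumptions 1–3 hold. In the fixed regime assume also that $d=o(N^{2/3})$. Then*

$$
\mathcal C^*=(2+o(1))\,N\sqrt{\alpha\beta J\,\Gamma\,d/\mathcal S}.\tag{11}
$$

*This value is achieved by controls with the properties listed in Theorem 3.1. Moreover, every sequence of controls with $\mathcal C(u)=(1+o(1))\mathcal C^*$ satisfies*

$$
\sum_{i,j}\int_0^T|\dot w_{ij}|\,dt\le E=(1+o(1))N\sqrt{\beta J\Gamma d\mathcal S/\alpha}=o(Nd).\tag{12}
$$

*Proof.* Step 1 proves the lower bound. Steps 2–4 construct a matching control, in which a few pilots guide a larger group of partly shielded leaders, who in turn pull everyone else.

**Step 1: the lower bound.** It suffices to consider controls with $\mathcal C(u)=O(N\sqrt{\Gamma\rho})$. These have $\lambda=O(\sqrt{\Gamma/\rho})$, so Proposition 3.3 applies. Near regularity gives

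$$
\sum_i(x_i-x^*)^2\ge(1-o(1))N(\bar x-x^*)^2 .
$$

Fix $n$ and divide $[\bar x(0),x^*]$ equally at $z_0<\dots<z_n$. As $T\ge d\gg\sqrt{\Gamma\rho}$, the mean must reach $z_{n-1}$ before time $T$. In particular $\lambda>0$.

For $1\le l\le n-2$, let $t_l$ be the first time at which $\bar x=z_{l+1}$, and let $s_l$ be the last earlier time at which $\bar x=z_l$. The intervals $(s_l,t_l)$ are disjoint, and $s_l\ge\delta/(4n\lambda)\ge(\log\rho)^2$ by (3). Thus (7) gives

$$
\int_0^T(\bar x-x^*)^2dt\ge(1-o(1))\frac\Gamma\lambda\sum_{l=1}^{n-2}\frac{(x^*-z_{l+1})^2}{g(z_l)}(z_{l+1}-z_l).
$$

The sum is $J+O(1/n)$. Since $n$ is arbitrary,

$$
\frac{\mathcal C(u)}N\ge\alpha\rho\lambda+(1-o(1))\frac{\beta J\Gamma}\lambda\ge(2-o(1))\sqrt{\alpha\beta J\Gamma\rho}.\tag{13}
$$

**Step 2: building the network.** Take $T=\infty$, fix a small $\varepsilon>0$ and set

$$
h=\varepsilon^2,\quad\theta=\sqrt{\frac{\beta J}{\alpha\Gamma\rho}},\quad\omega=1-\frac{e^{-\varepsilon}}\Gamma\ge\frac\varepsilon2,\quad m=\Big\lceil\frac{\theta d}\omega\Big\rceil,\quad p=\lceil hm\rceil .
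$$

Then $\log d\ll m\ll d$. Constants $C$ below are independent of $\varepsilon$.

Carry out the preparation in Lemma 3.1. Its effort is $o(mN)$, and

$$
|G|=o(N\theta).\tag{14}
$$

In the fixed regime these two facts use $d=o(N^{2/3})$.

Outside $G$, create a set $P$ of $2p$ pilots and choose a disjoint set $L$ of $m$ leaders. The remaining individuals $F=\Lambda\setminus(G\cup P\cup L)$ number $(1-o(1))N$. Then:

- weaken each non-zero tie from $L$ to $\Lambda\setminus P$ with effort $\log(\Delta/(hp))$;
- strengthen each tie from $L$ to $P$ with effort $1$;
- strengthen each tie from $F$ to $L$ with effort $\varepsilon+\log\Gamma$, so that its weight is at least $\omega$.

A leader now gives weight at least $p$ to the pilots, and its other ties total at most $hp$. While the pilots lie in a fixed interval, its distance $y$ from that interval satisfies

$$
\dot y\le-\tfrac13\phi_0y+2h.\tag{15}
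$$

The leaders therefore come within $7h/\phi_0$ of the interval in time $O_\varepsilon(1)$, and stay there.

We will move the pilots $O_\varepsilon(1)$ times and use Lemma 3.2 once, so we can already bound the total effort. Since $\log(\Delta/(hp))=(\frac12+o(1))\log\rho$, each leader uses effort at most $(1+o(1))\kappa N$. The pilots and Lemma 3.2 use at most $Cp(d\log d+N)\le ChmN\Gamma$. Also

$$
\frac{\kappa+\varepsilon+\log\Gamma}{\Gamma\omega}=\frac{\Gamma-1+\varepsilon}{\Gamma-e^{-\varepsilon}}\le\frac\varepsilon{1-e^{-\varepsilon}}\le1+\varepsilon .
$$

As $h\le2\varepsilon\omega$, we conclude that $E\le(1+C\varepsilon)\Gamma\omega mN$, and so

$$
\lambda\le(1+C\varepsilon)\Gamma\theta.\tag{16}
$$

By (3), $\bar x$ changes by $o(1)$ over any period of length $O_\varepsilon(\log d)$. We wait a further time $\log d$, after which $V=o(1)$ permanently by (4).

**Step 3: moving the population.** The degrees in $F$ are now constant and equal to $(1+o(1))d$. Put $\xi=\sum_{i\in F}k_ix_i/\sum_{i\in F}k_i$, so that $\xi=\bar x+o(1)$. Weights within $F$ are still symmetric, so

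$$
\Big(\sum_{i\in F}k_i\Big)\dot\xi=\sum_{i\in F,\,j\notin F}w_{ij}\psi_{ij}.\tag{17}
$$

We proceed in stages. If a stage begins with $\xi=y<x^*$, choose $z\in[y,x^M(0)]$ with $\psi(z-y)=g(y)$. Move the pilots to $z$ and wait until the leaders are within $Ch$ of it. This changes $\xi$ by $o(1)$. Then apply no control until $\xi\ge\min(y+h,x^*)$.

During this last period, as long as $|\xi-y|\le h$, we have

$$
\psi_{ij}\ge g(\xi)-Ch-C|x_i-\xi|\qquad(i\in F,\ j\in L).
$$

Since $V=o(1)$, the terms of (17) with $j\in L$ total at least $\omega m|F|g(\xi)-ChmN$. By (14), the other terms have total magnitude at most $2\Delta(|G|+2p)\le ChmN$. Hence

$$
\dot\xi\ge(1-C\varepsilon)\theta g(\xi)>0,
$$

and $\xi$ increases until the stage ends.

After $O_\varepsilon(1)$ stages, taking total time $O(1/\theta)=o(d)$, we have $\xi=x^*+o(1)$. Throughout these stages $N^{-1}\sum_i(x_i-x^*)^2=(\xi-x^*)^2+o(1)$. Step 2 and the moves take time $O_\varepsilon(\log d)=o(1/\theta)$. Changing variables from $t$ to $\xi$ in each remaining period shows that the tracking cost so far is at most $(1+C\varepsilon)\beta NJ/\theta$.

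**Step 4: reaching the target.** Move $p$ pilots to each of $x^*\pm2h$. Let $I$ be the interval with centre $x^*$ and radius $(4+7/\phi_0)h$. Wait until the leaders lie in $I$, and apply Lemma 3.2 at this time $t_1$. This only strengthens ties to $P$, so (15) remains valid and $P\cup L$ stays in $I$.

Let $Q=\sum_{i\in F}k_i\operatorname{dist}(x_i,I)$, so that $Q(t_1)=o(Nd)$. Interactions within $F$ do not increase $Q$, by symmetry and convexity. Nor do interactions with $P\cup L$. Thus

$$
\dot Q\le2\sum_{i\in F}|\dot k_i|+2\Delta|G| .
$$

By (14), $Q=o(Nd)$ until time $t_1+\varepsilon^{-3}/\theta$. During this period $N^{-1}\sum_i(x_i-x^*)^2\le Ch^2$. Afterwards we use (10), with $p/d\ge h\theta$. The tracking cost after $t_1$ is therefore at most

$$
\frac{CN}\theta\big(h^2\varepsilon^{-3}+h^{-1}e^{-c/\varepsilon}\big)\le\frac{C\varepsilon N}\theta .
$$

Together with (16) and Step 3, this gives

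$$
\mathcal C(u)\le(1+C\varepsilon)N\Big(\alpha\rho\Gamma\theta+\frac{\beta J}\theta\Big)=2(1+C\varepsilon)N\sqrt{\alpha\beta J\Gamma\rho}.
$$

The control acts on $O_\varepsilon(mN+|G|d)=o(Nd)$ edges. Letting $\varepsilon\to0$ sufficiently slowly proves (11). Finally, asymptotic equality in (13) forces $\lambda=(1+o(1))\Gamma\theta$, which is (12). ∎

The exponent $2/3$ in Theorem 3.2 cannot be increased.

**Theorem 3.3.** *Let Assumptions 1–3 hold in the fixed regime, with $\sigma=o(d^{-1/4})$. Then*

$$
\mathcal C^*\asymp N\sqrt d+d^2 .
$$

*Proof.* By Theorem 3.1 it suffices to prove $\mathcal C^*\ge cd^2$ when $d\ge N^{2/3}$. In that range $\sigma^2Nd=o(d^2)$. By Proposition 3.2, every control either has $E\ge cd^2$, or has tracking cost at least $\beta N(T-t_*)\delta^2/4\ge cd^2$. ∎

**Remark 3.1.** Take $\phi(r)=e^{-r}$, independent uniform opinions in $[-1,1]$, a fixed $x^*\in(0,1)$ and $\mathcal S=1$. Take an independent Erdős–Rényi network with $\log N\ll d\ll N$. With probability tending to one, such networks are nearly regular and have $\sigma=O(d^{-1/2})$ [12]; the self-loops change $\sigma$ by $O(1/d)$. The optimal cost is therefore $(2+o(1))N\sqrt{\alpha\beta Jd}$ for $d\ll N^{2/3}$, and has order $d^2$ for $d\ge N^{2/3}$.

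**Remark 3.2.** On the complete network $d=N$ and $\sigma=0$. Under Assumptions 1 and 3, in the fast regime,

$$
\mathcal C^*=(1+o(1))\sqrt{2\alpha\beta J\,N^3\log(N/\mathcal S)/\mathcal S}.
$$

So the factor $\sqrt\Gamma$ in Theorem 3.1 cannot be removed. At any fixed speed, Proposition 3.2 instead gives $\mathcal C^*\ge cN^2$.

## 4 Conclusion

In the setting of Theorem 3.2, any asymptotically optimal control changes a vanishing fraction of the total edge weight, and its cost is asymptotically shared equally between control and tracking. A hierarchy of pilots, leaders and followers achieves this optimum. At fixed speed on strong expanders, the effort needed to keep the target within reach becomes the dominant cost once $d$ exceeds $N^{2/3}$.

These results are asymptotic, and do not cover the small populations and short horizons simulated in [6]. For bounded confidence with widely spread opinions we have not determined the leading constant, and on dense networks the bounds of Theorem 3.1 in the fast regime differ by up to $\sqrt{\log d}$. Networks with hubs and directed initial networks also remain open.

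## Appendix A Proofs

**Lemma A.1.** *Let Assumptions 1 and 2 hold and fix a small $\eta>0$. By acting for a time $O_\eta(\log d)$ on $O_\eta(d)$ ties of each member of a set $G$, one can ensure that every initial opinion is within $\eta$ of a detached member of $G$, and that all degrees are at most $\Delta+1$. In the fast regime $|G|=O_\eta(1)$ and the effort is $O_\eta(d\log d)$. In the fixed regime $|G|=O_\eta(d)$ and the effort is $O_\eta(d^2)$.*

*Proof.* Partition $[x_m(0),x^M(0)]$ into intervals with lengths between $\eta/4$ and $\eta/2$. For each interval containing an opinion, we detach one of its members while keeping it within $\eta/4$ of the interval. All intervals are treated simultaneously.

**Case 1: the fast regime.** Choose any member and weaken its non-zero ties with effort $\log(\Delta d^2)$. This takes time $o(1)$, during which its opinion moves by $o(1)$.

**Case 2: the fixed regime.** Here we shield the individual inside a group that gradually shrinks. Let $B\ge2$ be a large constant, and put $M=\lceil Bd\rceil$ and $n=\lceil\log M\rceil$. Since $d=o(N)$, we can choose nested sets

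$$
G_0\supseteq G_1\supseteq\dots\supseteq G_n,\qquad|G_l|=\lceil Me^{-l}\rceil\le Me^{1-l},
$$

of individuals in the interval. The set $G_n$ has one member.

For $i\in G_0$, let $l(i)$ be the largest $l$ with $i\in G_l$, and put $\tau_i=B+4l(i)$. In the rescaled time $\tau=\mathcal St$, we

- strengthen the ties from $i$ to $G_0$ during $[0,1]$;
- weaken its non-zero ties to $\Lambda\setminus G_0$ during $[0,\tau_i]$;
- weaken its tie to each $j\in G_0$ with $l(j)<l(i)$ during $[2l(j)+2,\tau_i]$.

Call $i\in G_0$ *active* while $\tau\le\tau_i$, and call all other individuals inactive. We bound the fraction of $k_i$ that an active $i$ gives to inactive individuals. Constants $C$ are independent of $B$.

For $\tau\le1$ all of $G_0$ is active and $k_i\ge M\tau/2$. The fraction is then at most $\min(1,C/(B\tau))$.

For $\tau\ge1$, the ties from $i$ to $G_{\min(l(i),\lfloor\tau/2\rfloor)}$ have not been weakened, so $k_i\ge\frac12Me^{-\tau/2}$. An inactive $j\in G_0$ has $l(j)<(\tau-B)/4\le l(i)$, and hence $w_{ij}\le e^{2l(j)+2-\tau}$. The total weight given to inactive individuals is at most

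$$
\Delta e^{-\tau}+\sum_{0\le l<(\tau-B)/4}Me^{l+3-\tau}\le\Delta e^{-\tau}+CMe^{-(3\tau+B)/4}.
$$

The fraction is therefore at most $CB^{-1}e^{-\tau/4}$.

The largest active opinion increases at a rate at most twice this fraction, and can only jump downwards when someone becomes inactive. The smallest behaves symmetrically. Integrating, all active opinions stay within $C\log B/(\mathcal SB)$ of the interval. We choose $B$ so that this is below $\eta/4$.

The member $i$ of $G_n$ is active until $\tau=B+4n$. At that time

$$
k_i-1\le e^{-B-4n}\big(\Delta+CMe^n\big)\le Ce^{-B}M^{-2}\le d^{-2},
$$

provided $B$ is large, so it is detached.

Finally, weaken all non-zero ties of $G_0$ with effort $\log(1+M/\Delta)$. This brings their degrees down to at most $\Delta+1$, while the detached member moves by $o(1)$. Since $\sum_{i\in G_0}l(i)=\sum_{l\ge1}|G_l|=O(M)$, the total effort is $O_B(M^2)=O_\eta(d^2)$. We take $G$ to be the union of the sets $G_0$ over all intervals. ∎
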